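# A SHORT PROOF OF THE LIMIT THEORY FOR SIMULATED RULES OF THUMB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Smith (1991): the decision rule parameters that maximize average simulated return are consistent and asymptotically normal. The assumptions are Smith's: i.i.d. simulations, a compact parameter set, a twice continuously differentiable return satisfying domination conditions, and a unique interior optimum with an invertible expected Hessian. The proof consists of one covering lemma, applied to three functions, followed by the central limit theorem. It needs no uniform law of large numbers, no separate consistency argument, and no differentiation under the expectation. Smith's other three propositions follow from the same lemma.

Keywords: rule of thumb, M-estimator, consistency, asymptotic normality

JEL Classification Numbers: C13, C15, C61

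## 1. INTRODUCTION

This paper shortens the proof of the limit theorem behind Smith's (1991) method for stochastic dynamic programming. In that method an agent picks the parameters of a rule of thumb to maximize the average return over $n$ independent simulations. Under smoothness, domination and identification conditions (Assumptions 1-4 below), the chosen parameters converge to the best ones, and their scaled error is asymptotically normal.

Existing proofs establish three facts by three different arguments: the estimate is consistent, the sample Hessian converges along a random segment, and the gradient has mean zero at the optimum. A Taylor expansion then finishes the job.

The idea of this paper is that all three facts are cases of one statement. *In the sample average of a locally continuous and dominated function, the estimate may be replaced in the limit by the true optimum.* Proving this statement directly takes only one more inequality than proving consistency alone.

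The covering device is due to Wald (1949), and the expansion of the first-order condition to Cramér (1946).¹ The contribution is to make Wald's cover do the work of the other two arguments, so that they can be dropped.

Section 2 describes the problem and the approach. Section 3 states the lemma and Smith's Propositions 1-3, and Section 4 treats antithetic variates. Section 5 compares the argument with earlier ones, and Section 6 concludes. The Appendix contains all proofs.

## 2. THE PROOF METHOD

### 2.1 The Problem

Let $z$ be a random path of exogenous shocks, and let $g(z,\Psi)$ be the discounted return earned along that path by the rule with parameters $\Psi$. The parameters lie in a compact set $C\subset\mathbb R^k$. Nothing else about the dynamic program is used, and $z$ may take values in any measurable space.

Let $z^{(1)},z^{(2)},\dots$ be i.i.d. copies of $z$. For a function $d(z,\Psi)$, write

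$$E_n d(\Psi)=n^{-1}\sum_{i=1}^n d(z^{(i)},\Psi),\qquad E\,d(\Psi)=E\,d(z,\Psi),$$

and similarly for functions of $z$ alone. Smith's objective $n^{-1}Q_n(\Theta,\Psi)$ is $E_ng(\Psi)$. The estimate $\hat\Psi_n$ is any measurable maximizer of $E_ng$ over $C$.² Its target $\Psi_0$ is the maximizer of $E\,g$.

### 2.2 The Approach

Wald's argument sets aside a ball around $\Psi_0$ and shows that the maximizer eventually avoids the rest of $C$. The ball set aside is arbitrary. It can therefore be chosen small enough to control the average of a second function $d$. This gives $E_nd(\hat\Psi_n)\to E\,d(\Psi_0)$.

Taking $d$ to be the parameter itself gives consistency. Taking $d$ to be the gradient gives its zero mean, because the sample gradient vanishes at an interior maximizer. Taking $d$ to be the Hessian averaged along a segment gives the limit of the matrix in the first-order condition.

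### 2.3 The Tools

Besides elementary calculus, compactness and dominated convergence, the proofs use three standard results.

- *Strong law.* Averages of i.i.d. integrable variables converge almost surely to their mean.
- *Central limit theorem.* For i.i.d. vectors with mean $\mu$ and finite covariance matrix $\Sigma$, possibly singular, $n^{1/2}$ times the difference between the average and $\mu$ converges in distribution to $N(0,\Sigma)$.
- *Slutsky's theorem.* If $X_n\Rightarrow X$ and $Y_n$ converges in probability to a constant $y$, then $Y_nX_n\Rightarrow yX$ and $X_n+Y_n\Rightarrow X+y$, whenever the dimensions conform.

Here $\Rightarrow$ denotes convergence in distribution.

## 3. ASYMPTOTIC RESULTS

This section states Smith's hypotheses, the lemma, and the results that follow from it. The symbols $\nabla g$ and $\nabla^2g$ denote the gradient and Hessian in $\Psi$.

**Definition 1** A function $d(z,\Psi)$ is *regular on* $K\subset C$ if:

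(a) it is measurable in $z$ for each $\Psi\in K$;

(b) it is continuous in $\Psi$ on $K$ for each $z$;

(c) $|d(z,\Psi)|\le b(z)$ for all $\Psi\in K$, where $b$ is real-valued and $E\,b<\infty$.

A vector or matrix is regular if its entries are.³

**Assumption 1** For every $z$, the function $g(z,\cdot)$ is twice continuously differentiable.

**Assumption 2** The following are regular on $C$: (a) $g$, $\nabla g$ and $\nabla^2g$; (b) $\nabla g\,\nabla g'$; (c) $g^2$.

**Assumption 3** The function $E\,g$ has a unique maximizer $\Psi_0$ on $C$, and $\Psi_0$ is interior to $C$.

**Assumption 4** The matrix $A=E\,\nabla^2g(\Psi_0)$ is invertible.

Put $B=E[\nabla g(z,\Psi_0)\nabla g(z,\Psi_0)']$ and $\sigma^2=\operatorname{var}g(z,\Psi_0)$.

**Lemma 1** Suppose that $g$ is regular on $C$ and that $\Psi_0$ is the unique maximizer of $E\,g$ on $C$. Let $d(z,\Psi)$ be defined for $\Psi\in C$ and regular on some neighborhood of $\Psi_0$ in $C$. Then

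$$E_nd(\hat\Psi_n)\to E\,d(\Psi_0)\quad\text{almost surely.}\tag{1}$$

Lemma 1 does not presuppose that $\hat\Psi_n$ is consistent, and it involves no derivatives. It yields the main theorem, which is Smith's Proposition 1.

**Proposition 1** If Assumptions 1-4 hold, then $\hat\Psi_n\to\Psi_0$ almost surely, and

$$n^{1/2}(\hat\Psi_n-\Psi_0)\Rightarrow N(0,\;A^{-1}BA^{-1}).\tag{2}$$

Smith states consistency in probability, which almost sure convergence implies. The same remark applies to the next two propositions, which concern the optimized return and the standard errors.

**Proposition 2** If Assumptions 1-4 hold, then $E_ng(\hat\Psi_n)\to E\,g(\Psi_0)$ almost surely, and

$$n^{1/2}\big(E_ng(\hat\Psi_n)-E\,g(\Psi_0)\big)\Rightarrow N(0,\sigma^2).\tag{3}$$

**Proposition 3** Let

$$\hat A_n=E_n\nabla^2g(\hat\Psi_n),\qquad \hat B_n=E_n(\nabla g\,\nabla g')(\hat\Psi_n),\qquad \hat\sigma_n^2=E_ng^2(\hat\Psi_n)-\big(E_ng(\hat\Psi_n)\big)^2.$$

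If Assumptions 1-4 hold, then almost surely $\hat A_n$ is invertible for large $n$, $\hat A_n^{-1}\hat B_n\hat A_n^{-1}\to A^{-1}BA^{-1}$, and $\hat\sigma_n^2\to\sigma^2$.

## 4. ANTITHETIC ACCELERATION

This section covers Smith's variance reduction scheme, which follows Geweke (1988). For even $n$, the sample now consists of $n/2$ i.i.d. copies of a pair $(z,\bar z)$ whose two members have the same distribution. No other property of the antithetic construction is needed.

Let $E_ng$ be the average over all $n$ paths, and let $\hat\Psi_n$ maximize it. Define

$$D=E[\nabla g(z,\Psi_0)\nabla g(\bar z,\Psi_0)'],\qquad \gamma=\operatorname{cov}\big[g(z,\Psi_0),\,g(\bar z,\Psi_0)\big].$$

Smith writes $C(\Psi_0)$ for $D$.

**Proposition 4** If Assumptions 1-4 hold and sampling is antithetic, then $\hat\Psi_n\to\Psi_0$ and $E_ng(\hat\Psi_n)\to E\,g(\Psi_0)$ almost surely, and

$$n^{1/2}(\hat\Psi_n-\Psi_0)\Rightarrow N\Big(0,\;A^{-1}\big[B+\tfrac12(D+D')\big]A^{-1}\Big),\tag{4}$$

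$$n^{1/2}\big(E_ng(\hat\Psi_n)-E\,g(\Psi_0)\big)\Rightarrow N(0,\;\sigma^2+\gamma).\tag{5}$$

## 5. A COMPARISON WITH EARLIER PROOFS

This section identifies what has been removed. Table 1 summarizes the comparison.

Smith's proof of Proposition 1 imports four results: Tauchen's (1985) uniform law of large numbers, two theorems of Amemiya (1985) on maximizers and on evaluation at random points, and a theorem on differentiating under the integral. None of them is used here.

The shortest earlier route that I know under Assumptions 1-4 is a combination of published arguments. It has three steps before the final expansion.

1. Prove consistency by Wald's method, as in Ferguson (1996, Theorem 17) or van der Vaart (1998, Theorem 5.14).
2. Prove that a locally dominated sample average converges when evaluated at any consistent estimate, as in Newey and McFadden (1994, Lemma 4.3), and apply this to the Hessian.⁴
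3. Justify differentiating $E\,g$ under the expectation, and deduce that $E\,\nabla g(\Psi_0)=0$.

Lemma 1 follows from Steps 1 and 2 together (for convergence in probability), so its content is not new. The saving lies in its proof, which is Step 1 with one added inequality. Step 2 then needs no argument of its own. Step 3 disappears, since the zero mean is the limit of the sample first-order conditions.

Other short arguments in the literature assume more or conclude less than Proposition 1.⁵

## 6. CONCLUSION

Under Smith's assumptions, all four of his propositions follow from one covering lemma and the classical limit theorems. The gain over the uniform-convergence proof is substantial. The gain over the combination in Section 5 is smaller: one argument replaces three. I have not found this arrangement in earlier work, but its ingredients are classical, and I do not claim that no shorter proof is possible.

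Lemma 1 requires continuity in the parameters. It therefore does not settle the discrete choice problems that Smith leaves open.

## FOOTNOTES

1. Chafaï and Concordet (2007) give a short Wald-type proof of consistency, also without a uniform law, and survey that literature. They do not treat the limiting distribution. The integral form of the expansion used in the Appendix is standard; see Ferguson (1996, Theorem 18).

2. Ties may be broken in any measurable way. A function that is measurable in the data and continuous on a compact subset of $\mathbb R^k$ has a measurable maximizer (Jennrich (1969), Lemma 2).

3. This is Tauchen's (1985) definition, which Smith adopts, localized to $K$. Their additional separability condition is not needed.

4. Coretto (2026), in a machine formalization of the scalar likelihood argument, singles out this step as one that the pointwise law of large numbers does not supply.

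5. Hjort and Pollard (1993) obtain consistency and normality together, but for the minimization of convex criteria. Kuchibhotla's (2018) fixed point inequalities locate a root of the first-order condition near the target. Without convexity, a further argument must identify that root with the global optimizer. Theorem 5.41 of van der Vaart (1998), applied to $\nabla g$, assumes consistency, a mean zero gradient and a third derivative of $g$. His Theorem 5.23 needs less smoothness, but assumes consistency and rests on empirical process bounds.

## APPENDIX

**Proof of Lemma 1:**

Working entry by entry, take $d$ to be real-valued. It suffices to show that $\limsup E_nd(\hat\Psi_n)\le E\,d(\Psi_0)$ almost surely, since the same bound then applies to $-d$.

In this proof, a ball is an open ball of the metric space $C$. For $u$ regular on a ball $U$, put $u^U(z)=\sup_{\Psi\in U}u(z,\Psi)$. This function is dominated. It is also measurable, because by continuity the supremum may be taken over a countable dense subset of $U$. As $U$ shrinks to its center $\Psi$, continuity and dominated convergence give $E\,u^U\to E\,u(\Psi)$.

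Fix $\varepsilon>0$. Since $E\,g(\Psi)<E\,g(\Psi_0)$ for $\Psi\ne\Psi_0$, we can choose a ball $U_0$ around $\Psi_0$, and a ball $U$ around each other point of $C$, such that

$$E\,d^{U_0}<E\,d(\Psi_0)+\varepsilon,\qquad E\,g^{U}<E\,g(\Psi_0).$$

By compactness, $U_0$ and finitely many of the other balls, say $U_1,\dots,U_m$, cover $C$. By the strong law, almost surely, for all large $n$,

$$E_nd^{U_0}<E\,d(\Psi_0)+\varepsilon,\qquad E_ng^{U_j}<E_ng(\Psi_0)\quad(j=1,\dots,m).\tag{A1}$$

By the second part of (A1), every point of $U_1,\dots,U_m$ earns a lower sample return than $\Psi_0$. Hence $\hat\Psi_n\in U_0$, and the first part gives

$$E_nd(\hat\Psi_n)\le E_nd^{U_0}<E\,d(\Psi_0)+\varepsilon.$$

Let $\varepsilon$ run through $1,\tfrac12,\tfrac13,\dots$. ∎

**Proof of Proposition 1:**

Let $W\subset C$ be an open Euclidean ball centered at $\Psi_0$. Define

$$H(z,\Psi)=\int_0^1\nabla^2g\big(z,\Psi_0+t(\Psi-\Psi_0)\big)\,dt\quad\text{for }\Psi\in W,$$

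and $H=0$ elsewhere. Then $H$ is regular on $W$: it is measurable as a limit of Riemann sums, it has the same dominating function as $\nabla^2g$, and it is continuous by bounded convergence. By the fundamental theorem of calculus,

$$\nabla g(z,\Psi)=\nabla g(z,\Psi_0)+H(z,\Psi)(\Psi-\Psi_0)\quad\text{for }\Psi\in W.\tag{A2}$$

Apply Lemma 1 three times. Each conclusion holds almost surely.

(i) With $d(z,\Psi)=\Psi$, it gives $\hat\Psi_n\to\Psi_0$. Thus, for large $n$, $\hat\Psi_n$ lies in $W$ and satisfies the first-order condition $E_n\nabla g(\hat\Psi_n)=0$.

(ii) With $d=\nabla g$, it gives $E\,\nabla g(\Psi_0)=\lim E_n\nabla g(\hat\Psi_n)=0$.

(iii) With $d=H$, it gives $H_n\equiv E_nH(\hat\Psi_n)\to A$. Thus $H_n$ is invertible for large $n$.

Average (A2) over the sample and set $\Psi=\hat\Psi_n$. By (i) and (iii), with probability tending to one,

$$n^{1/2}(\hat\Psi_n-\Psi_0)=-H_n^{-1}\;n^{1/2}E_n\nabla g(\Psi_0).$$

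By (ii), Assumption 2(b) and the central limit theorem, $n^{1/2}E_n\nabla g(\Psi_0)\Rightarrow N(0,B)$. Since $H_n^{-1}\to A^{-1}$ and $A$ is symmetric, Slutsky's theorem gives (2). ∎

**Proof of Proposition 2:**

The first claim is Lemma 1 with $d=g$. For the second, define $G$ in the same way as $H$, with $\nabla g$ in place of $\nabla^2g$. Then $G$ is regular on $W$, and whenever $\hat\Psi_n\in W$,

$$n^{1/2}\big(E_ng(\hat\Psi_n)-E_ng(\Psi_0)\big)=\big(E_nG(\hat\Psi_n)\big)'\;n^{1/2}(\hat\Psi_n-\Psi_0).$$

By Lemma 1 and (ii), the first factor on the right tends to $E\,\nabla g(\Psi_0)=0$. The second converges in distribution by (2). The left side therefore tends to zero in probability.

By Assumption 2(c) and the central limit theorem, $n^{1/2}\big(E_ng(\Psi_0)-E\,g(\Psi_0)\big)\Rightarrow N(0,\sigma^2)$. Adding the two expressions gives (3). ∎

**Proof of Proposition 3:**

Apply Lemma 1 to $\nabla^2g$, $\nabla g\,\nabla g'$, $g^2$ and $g$. Then use the continuity of matrix inversion at $A$. ∎

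**Proof of Proposition 4:**

Treat each pair as a single draw, with return

$$\tilde g\big((z,\bar z),\Psi\big)=\tfrac12\big[g(z,\Psi)+g(\bar z,\Psi)\big].$$

The objective is the average of $\tilde g$ over $n/2$ i.i.d. draws.

The function $\tilde g$ inherits Assumption 1. It inherits Assumption 2 because $z$ and $\bar z$ have the same distribution and cross products are dominated through $|xy|\le\frac12(x^2+y^2)$. Since $E\,\tilde g=E\,g$ and $E\,\nabla^2\tilde g(\Psi_0)=A$, it also satisfies Assumptions 3 and 4, with the same $\Psi_0$ and $A$. At $\Psi_0$,

$$E[\nabla\tilde g\,\nabla\tilde g']=\tfrac12\big[B+\tfrac12(D+D')\big],\qquad \operatorname{var}\tilde g=\tfrac12(\sigma^2+\gamma).$$

Apply Propositions 1 and 2 to $\tilde g$ with sample size $n/2$. Changing the scale from $(n/2)^{1/2}$ to $n^{1/2}$ doubles the limiting variances, which gives (4) and (5). ∎

## TABLE 1

Arguments Needed for Proposition 1 Before the Final Expansion

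| Fact | Smith (1991) | Combination in Section 5 | This paper |
|---|---|---|---|
| Consistency | Uniform law and a theorem on maximizers | Wald's cover | Lemma 1 with $d=\Psi$ |
| Zero mean of the gradient | Differentiation under the integral | Differentiation under the integral | Lemma 1 with $d=\nabla g$ |
| Limit of the Hessian term | Uniform law and a theorem on random arguments | Lemma on averages at consistent estimates | Lemma 1 with $d=H$ |
| Distinct auxiliary results | 4 | 3 | 1 |
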